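# Differentially Private Clustering: Optimal Additive Error at the Best Known Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We give polynomial-time $\epsilon$-differentially private algorithms for Euclidean $k$-means and $k$-median with approximation ratios $11/3+\alpha$ and $1.72$, essentially the best known without privacy, and additive error $O(k(d+\log k)/\epsilon)$. The error does not depend on the number of points. For $d\ge\log_2k$ it is optimal up to a constant factor, even among algorithms with arbitrary ratio and running time. Earlier private algorithms either had an error term $k^{O_\alpha(1)}\,\mathrm{polylog}(n)/\epsilon$ or lost a factor of more than four in the ratio.

The result holds for every ratio that can be proved against the standard linear program using a constant number of extra centers. Its main ingredient is a private algorithm that finds a near-optimal fractional solution while meeting the budget of centers exactly.

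## 1 Introduction

Clustering is often applied to data about people, and the centers it produces can reveal individual records. Differential privacy (DP) [DMNS06] rules this out by requiring that no single record have much effect on the distribution of the output.

A private clustering algorithm incurs an additive error on top of its approximation ratio. Ghazi, Kumar and Manurangsi [GKM20] showed that privacy costs almost nothing in the ratio. Their additive error, however, contains a power of $k$ whose exponent grows as the ratio approaches the non-private one. They asked how small the error can be at such ratios. We answer this for the best non-private ratios known today.

**Clustering Formulations.** The input is a multiset $X$ of at most $n$ points in the unit ball of $\mathbb R^d$. For a constant $p\ge1$, *$(k,p)$-Clustering* asks for a set $C$ of at most $k$ centers minimizing $\mathrm{cost}_X(C)=\sum_{x\in X}\mathrm{dist}(x,C)^p$. The cases $p=1,2$ are $k$-median and $k$-means. A *$(w,t)$-approximation* has cost at most $w\cdot\mathrm{OPT}+t$.

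For a finite set $F$ of candidate centers, let $\mathrm{LP}_k(X,F)$ be the value of the standard relaxation. It opens an amount $y_f\ge0$ of each $f\in F$, with $\sum_fy_f\le k$, and assigns each point fractionally to one unit of open centers.

**Definition 1.** A ratio $w\ge1$ is *LP-achievable* if for every $\theta>0$ there are a constant $k_0$ and a polynomial-time, not necessarily private, algorithm with the following guarantee. Given a Euclidean instance $X,F,k$, with probability at least $1/2$ it returns at most $k+k_0$ centers of cost at most $(w+\theta)\,\mathrm{LP}_k(X,F)$.

The best ratios we know of, $11/3$ for $k$-means and $1.71955$ for $k$-median, are LP-achievable [BGH+26].

**Main Results.** Table 1 compares our bounds with earlier ones. Our algorithms always output at most $k$ centers.

| Reference | Ratio | $\epsilon t$, pure DP | $\epsilon t$, approximate DP |
|---|---|---|---|
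| [GKM20] | $(1+\alpha)w$ | $\tilde O(kd+k^{O_\alpha(1)})$ | $\tilde O(k\sqrt d+k^{O_\alpha(1)})$ |
| [NCX21, DHS24] | $O(1)$ | | $\tilde O(k\sqrt d)$ |
| [AACH26], $k$-means | $(1+\alpha)(4w+1)$ | $\tilde O(kd)$ | $\tilde O(k\sqrt d)$ |
| [AACH26], $k$-median | $(1+\alpha)(4w+4)$ | $\tilde O(kd)$ | $\tilde O(k\sqrt d)$ |
| **Theorem 7** | $(1+\alpha)w$ | $O(kd+k\log k)$ | $O(k\sqrt{d\log(1/\delta)}+k\log k)$ |

*Table 1: Polynomial-time private algorithms. Here $w$ is a non-private ratio, which in the last row must be LP-achievable. The notation $\tilde O$ hides polylogarithmic factors, including powers of $\log n$.*

(i) Under pure DP we obtain ratio $(1+\alpha)w$ with error $O(k(d+\log k)/\epsilon)$. This removes the term $k^{O_\alpha(1)}$ and all dependence on $n$ from the error in [GKM20]. For $d\ge\log_2k$ it matches the packing lower bound $\Omega(kd/\epsilon)$ (see [NCX21] and Fact 17). The smallest ratios previously known with near-optimal error were about $15.67$ for $k$-means and $10.88$ for $k$-median, from [AACH26], whose algorithms also handle dynamic data.

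(ii) Under approximate DP, $d$ is replaced by $\sqrt{d\log(1/\delta)}$. For $k$-means with constant $\epsilon$, inverse-polynomial $\delta$ and $d\gg\log k$, this matches the lower bound of [PTU24] up to logarithmic factors.

(iii) For an arbitrary non-private algorithm, as allowed in [GKM20], we remove the dependence on $n$ but not the term $k^{O_\alpha(1)}$. In time $k^{O_\alpha(k)}\mathrm{poly}(nd)$ we obtain ratio $1+\alpha$ with the errors of (i) and (ii), where [GKM20] had an extra $\tilde O(k^2/\epsilon)$.

The hidden constants depend on $\alpha$ and are large. We have not tried to optimize them.

**Overview of the Framework.** As in [GKM20], we project to $O(\log k)$ dimensions, cluster there, and then find one center per cluster in the original space. The term $k^{O_\alpha(1)}$ in that work comes from adding noise to every point of a coreset. We build no fine coreset, and instead proceed as follows.

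(i) We find a constant-factor solution $S$ and $k^{O(1)}$ candidate centers.

(ii) We show that either a constant number of swaps makes $S$ near-optimal, or a fractional solution with only $k-k_0$ centers is near-optimal.

(iii) In the second case we compute such a fractional solution privately. This is the main step.

(iv) We round the fractional solution without looking at the data.

**Organization.** Section 2 fixes notation. Section 3 gives a private algorithm for a fractional coverage problem, and Section 4 uses it to prove the main theorem. Section 5 derives the results in item (iii) of Main Results, and Section 6 lists open questions. The appendix contains the remaining proofs.

## 2 Preliminaries

**Notation.** Let $\mathcal B$ be the unit ball and $\mathcal B(x,r)$ the closed ball of radius $r$ around $x$. Projecting onto $\mathcal B$ does not increase costs, so all centers lie in $\mathcal B$. The bound $n$ is public. We assume $0<\epsilon\le1$ and, for approximate DP, $0<\delta\le1/2$. We work with exact real arithmetic.

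The notation $O(\cdot)$ hides constants that depend on $p$, on accuracy parameters such as $\alpha$, and on the non-private algorithm. Constants in $O_p(\cdot)$ depend only on $p$. An event is *likely* if its probability is at least $1-10^{-5}$. We use fewer than twenty such events and condition on each once it is established.

For constant $\zeta>0$, a $\zeta r$-cover of $\mathcal B(v,r)\cap\mathcal B$ of size $2^{O(d)}$ can be computed in time $2^{O(d)}$ [GKM20]. By projection we may assume that it lies inside this set. We call it a cover of $\mathcal B(v,r)$.

**Differential Privacy.** Two datasets are neighbors if one is obtained from the other by adding a point.

**Definition 2.** An algorithm $\mathcal M$ is *$(\epsilon,\delta)$-DP* if $\Pr[\mathcal M(X')\in E]\le e^\epsilon\Pr[\mathcal M(X)\in E]+\delta$ for all neighbors $X,X'$ and events $E$. It is *$\epsilon$-DP* if this holds with $\delta=0$. It is *$\kappa$-add-DP* if $\Pr[\mathcal M(X\cup\{x\})\in E]\le e^\kappa\Pr[\mathcal M(X)\in E]$ for all $X,x,E$.

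**Lemma 3** ([GKK+24, Lemma 3.1]). Keep each input point independently with probability $\varsigma=\epsilon e^{-\kappa}/2$, and run a $\kappa$-add-DP algorithm on the result. This is $\epsilon$-DP.

Add-DP parameters add up under adaptive composition. We use two basic mechanisms, whose guarantees follow by comparing densities.

* *Noisy counts.* Release each count $m_v$ as $m_v+b_vE_v$, where the $E_v$ are independent exponential variables of mean one. This is $\kappa$-add-DP if, for every point, $\sum1/b_v\le\kappa$ over the counts that include it. We call $b_v$ the *scale*. Counts are never underestimated.
* *Exponential Mechanism* [MT07]. Given a public prior $\pi$ on solutions, sample $C$ with probability proportional to $\pi(C)e^{-\mathrm{cost}_X(C)}$. This is $2^p$-add-DP. If solutions of cost at most $v$ have prior mass $\pi_0$, the output costs more than $v+\ln(1/\pi_0)+s$ with probability at most $e^{-s}$.

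**Fractional Solutions.** For $y\in\mathbb R_{\ge0}^F$, let $y(B)$ be the mass of $y$ in $B$ and let $|y|=y(F)$. We identify sets with their indicator vectors. For $t\in(0,1]$ put $D_x(t)=\min\{2,\inf\{r:y(\mathcal B(x,r))\ge t\}\}$, and define
$$\mathrm{cost}_x(y)=\int_0^1D_x(t)^p\,dt=\int_0^2\big(1-y(\mathcal B(x,r))\big)_+\,d(r^p).$$
Let $\mathrm{cost}_X(y)=\sum_x\mathrm{cost}_x(y)$. This extends the cost of nonempty sets, and $\mathrm{LP}_k(X,F)=\min_{|y|\le k}\mathrm{cost}_X(y)$.

For $\theta\in(0,1]$ there is $\Lambda=\Lambda(p,\theta)\ge2$ such that $(a+b)^p\le(1+\theta)a^p+\Lambda b^p$ for all $a,b\ge0$. Since $D_x(t)$ is $1$-Lipschitz in $x$,
$$\mathrm{cost}_x(y)\le(1+\theta)\,\mathrm{cost}_{x'}(y)+\Lambda\|x-x'\|^p.\tag{1}$$

**Theorem 4** ([BGH+26]). The ratio $1.71955$ is LP-achievable for $p=1$, and $(3^p+2)/3$ is LP-achievable for $p\ge2$.

These are the guarantees with $k+O(1)$ centers, proved in Sections 3, 5 and 6 of [BGH+26], from which its Theorems 1.2 and 1.4 are derived. Bounds on the expected cost give the form in Definition 1 by Markov's inequality and repetition.

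## 3 Private FractionalCoverage

**Definition 5 (FractionalCoverage).** There is a public finite set $F$ and a list of *terms* $(B_e,\omega_e)$, with $B_e\subseteq F$ and weight $\omega_e\ge0$. Each data point contributes terms of total weight at most $2^p$, and the other terms are public. The *gain* of $z\in\mathbb R_{\ge0}^F$ is $G(z)=\sum_e\omega_e\min\{1,z(B_e)\}$. Given a price $\lambda>0$, the goal is to maximize $G(z)-\lambda|z|$.

**Theorem 6.** Fix $\xi\in(0,1)$. For every $\beta\in(0,1)$ there is a polynomial-time $O(\lambda^{-1}\log(2|F|/\beta))$-add-DP algorithm whose output $z$ satisfies, with probability at least $1-\beta$,
$$G(z)-\lambda|z|\ge(1-\xi)G(A)-(1+\xi)\lambda|A|\qquad\text{for all }A\subseteq F.$$

Each term demands to be covered a number of times, and this demand grows slowly. A term bids more as it falls further behind. Elements are bought by a noisy threshold test, in the manner of [GLM+10, GKK+24]. The accuracy proof uses a potential function, in the spirit of greedy methods for fractional covering [You00].

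> **Algorithm 1.** Let $H=\lceil2/\xi\rceil$, $M=H^2$, $\nu=(H/\lambda)\ln(3M|F|/\beta)$, and $b(g)=\min\{1,\max\{0,g/H\}\}$.
>
> Start with an empty multiset $Y$. For each epoch $a=0,\dots,M-1$ and each $f\in F$ in turn, repeat the following test until it fails or $Y$ holds $2M$ copies of $f$.
> 1. Compute the deficits $g_e=H+a-Y(B_e)$ and $\mathrm{bid}(f)=\sum_{e:f\in B_e}\omega_eb(g_e)$.
> 2. With probability $\min\{1,\exp(\nu(\mathrm{bid}(f)-(1+2/H)\lambda))\}$, add a copy of $f$ to $Y$. Otherwise the test fails.
>
> Return $z=Y/M$.

The analysis is in Appendix B.

## 4 Private $k$-means and $k$-median

**Theorem 7.** Fix $p\ge1$, $\alpha\in(0,1)$ and an LP-achievable ratio $w$. There is an $\epsilon$-DP algorithm, running in time polynomial in $n,d,k$, that with probability at least $0.99$ outputs a
$$\Big((1+\alpha)w,\ O\big(k(d+\log k)/\epsilon\big)\Big)\text{-approximation}$$
for $(k,p)$-Clustering. There is also an $(\epsilon,\delta)$-DP algorithm with the same guarantees and additive error $O\big(k(\sqrt{d\log(1/\delta)}+\log k)/\epsilon\big)$.

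Theorem 4 then gives the following.

**Corollary 8.** These additive errors are achievable in polynomial time with ratio $11/3+\alpha$ for $k$-means and $1.72$ for $k$-median.

Let $\ell=d+\log(2k)$. Theorem 7 follows at once from the next two statements.

**Theorem 9.** Under the assumptions of Theorem 7, there is an $O(1)$-add-DP algorithm that runs in time $2^{O(\ell)}\mathrm{poly}(n)$ and, with probability at least $0.999$, outputs a $((1+\alpha)w,O(k\ell))$-approximation.

**Lemma 10.** Suppose that for every $\alpha$ there is an $O(1)$-add-DP algorithm that, with probability $0.999$, outputs a $((1+\alpha)w,t(k,d))$-approximation, where $t(k,d)\ge kd$. Then for every $\alpha$ there is an $\epsilon$-DP algorithm with success probability $0.99$, ratio $(1+\alpha)w$ and error $O((kd+t(k,d'))/\epsilon)$, where $d'=O(\log 2k)$. It makes one call in dimension $d'$, with a smaller constant $\alpha$, and otherwise takes polynomial time. Under $(\epsilon,\delta)$-DP, the term $kd$ becomes $k\sqrt{d\log(1/\delta)}$.

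Lemma 10 is proved in Appendix D. We now prove Theorem 9 from four lemmas, whose proofs are in Appendix C. All algorithms below run in time $2^{O(\ell)}\mathrm{poly}(n)$.

Fix a small constant $\theta=\theta(p,\alpha)$, the corresponding $k_0$ from Definition 1, and a sufficiently large constant $K=K(p,\theta)$. We use the radii $\rho_j=2^{1-j}$ for $0\le j\le L=1+\lceil\log_2n\rceil$, so that $\rho_0=2$ and $\rho_L\le1/n$.

### 4.1 Finding a Coarse Solution and a Small Centroid Set

Given centers $S^0=(s^0_1,\dots,s^0_k)$, let $X_1,\dots,X_k$ be their clusters, with ties broken by index. The *level* $j(x)$ is the largest $j\le L$ with $\mathrm{dist}(x,S^0)\le\rho_j$.

**Lemma 11.** There is an $O(1)$-add-DP algorithm that outputs $S^0$, a number $\Gamma\ge Kk\ell$, and a set $F\supseteq S^0$. The size of $F$ is always $2^{O(\ell)}$, with a bound independent of $K$. It is likely that
$$\mathrm{OPT}\le\mathrm{cost}_X(S^0)\le\sum_x\rho_{j(x)}^p\le\Gamma\le O_p(\mathrm{OPT})+O(k\ell),$$
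and that the best solution contained in $F$ costs at most $\mathrm{OPT}+O_p(\theta)\Gamma$.

From now on, a loss of $O_p(\theta)\Gamma$ is affordable.

### 4.2 Few Swaps or Cheap Deletions

For each $i$, choose $s_i\in F$ by the Exponential Mechanism on $X_i$ with the uniform prior. The clusters are disjoint, so this is $2^p$-add-DP. As $K$ is large, it is likely that
$$\mathrm{cost}_{X_i}(s_i)\le\min_{f\in F}\mathrm{cost}_{X_i}(f)+\theta\Gamma/k\qquad\text{for all }i.\tag{2}$$
We add $S=\{s_1,\dots,s_k\}$ to $F$ as $k$ new distinct elements, even where locations coincide. The sets $X_i$ are left unchanged.

**Lemma 12.** There are an integer $0\le q\le k$ and nonempty sets $\bar C\subseteq F$ and $S'\subseteq S$ such that:

(a) $|\bar C|\le k$, $|S\setminus\bar C|=q$, and $\mathrm{cost}_X(\bar C)\le\mathrm{OPT}+O_p(\theta)\Gamma$;

(b) $|S\setminus S'|\ge q/8$ and $\mathrm{cost}_X(S')=O(\Gamma)$.

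The proof adapts the isolated pairs of [CKM19]. A similar case distinction is used to remove extra centers in non-private algorithms [LS16, CGL+25].

### 4.3 Solving the Linear Program

**Lemma 13.** There are a constant $Q>k_0$ and an $O(1)$-add-DP algorithm that, for $k>Q$, outputs a list $\mathcal Y$ of at most $2^{O(\ell)}$ vectors in $\mathbb R^F_{\ge0}$, each of mass $k-k_0$. If $q>Q$, it is likely that some $y\in\mathcal Y$ has $\mathrm{cost}_X(y)\le\mathrm{OPT}+O_p(\theta)\Gamma$.

As in [JV01], we replace the budget by a price $\lambda$ per center. Applying Theorem 6 directly would lose about $\xi\lambda k$, which can be far larger than $\Gamma$. We therefore measure the gain relative to $S$, so that only the changes to $S$ contribute to the loss.

This creates a conflict, since points may count on a center of $S$ that the algorithm decides to close. We resolve it by keeping a set of *trusted* centers and withdrawing trust from those that get closed. A telescoping sum shows that the conflict is harmless in one of a constant number of rounds.

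### 4.4 Rounding Without the Data

The next lemma is a version of the metarounding of Carr and Vempala [CV02].

**Lemma 14.** Given only $S^0$, $F$ and a vector $y$ of mass $k-k_0\ge1$, one can compute a list of solutions with at most $k$ centers each. With probability at least $1-\beta$, their average cost on $X$ is at most
$$w\big((1+O_p(\theta))\,\mathrm{cost}_X(y)+O_p(\theta)\Gamma\big).$$
The running time depends logarithmically on $1/\beta$.

### 4.5 Finishing Steps

*Proof of Theorem 9.* Compute $S^0,\Gamma,F,S$ and $\mathcal Y$, taking $\mathcal Y$ empty if $k\le Q$. For each $y\in\mathcal Y$ form the list of Lemma 14, with $\beta=10^{-5}/|\mathcal Y|$. Form one more list, of all nonempty $C\subseteq F$ with $|C|\le k$ and $|S\setminus C|\le Q$. Such a set has $|C\setminus S|\le Q$, so this list has size $2^{O(\ell)}$.

Run the Exponential Mechanism with the prior that picks a uniform list and then a uniform member of it. The whole algorithm is $O(1)$-add-DP by composition.

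If $q\le Q$, the last list contains $\bar C$. If $q>Q$, Lemmas 13 and 14 give a list of average cost at most $w(\mathrm{OPT}+O_p(\theta)\Gamma)$. By Markov's inequality, at least a $\theta/2$ fraction of that list costs at most $1+\theta$ times its average.

In both cases, solutions of cost at most $w(\mathrm{OPT}+O_p(\theta)\Gamma)$ have prior mass at least $2^{-O(\ell)}$. The selection therefore likely adds only $O(\ell)$. By Lemma 11 the final cost is at most $(1+O_p(\theta))w\,\mathrm{OPT}+O(k\ell)$. Choosing $\theta$ small enough completes the proof. ∎

## 5 Applications

The same tools improve the bounds of [GKM20] that involve no linear program.

**Theorem 15.** Fix $p\ge1$ and $\alpha\in(0,1)$. The following are achievable under $\epsilon$-DP with probability $0.99$.

(a) Given any polynomial-time $w$-approximation algorithm: ratio $(1+\alpha)w$ and error $O((kd+k^{O(1)})/\epsilon)$, in polynomial time.

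(b) Ratio $1+\alpha$ and error $O(k(d+\log k)/\epsilon)$, in time $k^{O(k)}\mathrm{poly}(nd)$.

Under $(\epsilon,\delta)$-DP, $d$ may be replaced by $\sqrt{d\log(1/\delta)}$ in both errors.

The proof is in Appendix E.

## 6 Conclusion and Open Questions

For $d\ge\log_2k$, the best known non-private ratios and the optimal additive error under pure DP can be achieved together in polynomial time. We do not know whether the optimal error is attainable from an arbitrary non-private algorithm. It also remains to find the optimal error when $d\ll\log k$, and the right dependence of the error on $\alpha$.

# Appendix

## A Additional Preliminaries

The first lemma releases a measure on a tree. As in [GHK+23], the privacy budget decreases geometrically with the scale.

**Lemma 16.** Let $\mathcal T$ be a public rooted tree whose nodes are points of $\mathcal B$ and carry numbers $r_v>0$. Suppose that $1\le r_{\rm root}\le18$, and that $\|v-u\|\le r_v\le r_u/2$ whenever $u$ is the parent of $v$. Let $\hat X$ be obtained by moving each data point to a node by a public rule.

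An $O(1)$-add-DP polynomial-time algorithm outputs weights $\omega\ge0$ on the nodes such that the following is likely. For all nonempty $C\subseteq\mathcal B$, each of $\mathrm{cost}_\omega(C)$ and $\mathrm{cost}_{\hat X}(C)$ is at most $1+\theta$ times the other plus $O(\sum_v\sqrt{r_v})$.

*Proof.* Let $m_v$ count the points in the subtree $\mathcal T_v$. Release noisy counts $\tilde m_v$ with scale $r_v^{-1/2}$. This is $O(1)$-add-DP, because $\sum\sqrt{r_v}=O(1)$ along any path from the root.

By linear programming, find $\omega\ge0$ of total weight at most $n$ minimizing $\sum_vr_v^p|\omega(\mathcal T_v)-\tilde m_v|$. Put $e_v=|\omega(\mathcal T_v)-m_v|$. The true weights are feasible, so
$$\sum_vr_v^pe_v\le2\sum_vr_v^{p-1/2}E_v.$$
By Markov's inequality this is likely $O(\sum_v\sqrt{r_v})$.

Match the mass of $\omega$ to that of $\hat X$ from the leaves up, matching as much as possible at each node. Exactly $e_v$ units remain unmatched in $\mathcal T_v$, and each lies within $2r_v$ of the parent of $v$. So the $p$-th powers of the matched distances sum to $O(\sum_vr_v^pe_v)$. The mass left at the root costs at most $2^pe_{\rm root}$. Now apply (1). ∎

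Rounding the weights down to multiples of $1/|\mathcal T|$ changes every cost by at most $2^p$. Algorithms for unweighted inputs can therefore be run on $\omega$.

For completeness we include the standard packing lower bound, for all $p$.

**Fact 17.** Let $k\le2^d$ and $n\ge k\lceil d/\epsilon\rceil$. If an $\epsilon$-DP algorithm outputs a $(w,t)$-approximation with probability $0.99$, then $t=\Omega(kd/\epsilon)$, whatever $w$ is.

*Proof.* Take a $1/32$-separated set of at least $32^d$ points in $\mathcal B$. Draw $v_1,\dots,v_k$ from it independently and uniformly. Let $X$ contain $m=\lceil d/\epsilon\rceil$ copies of each, so that $\mathrm{OPT}=0$.

Say that $v_i$ is hit if an output center is at distance less than $1/64$ from it. If the $m$ copies of $v_i$ are removed from the input, this has probability at most $k/32^d$. By privacy, on $X$ it has probability at most $e^{2d}2^d/32^d\le1/2$. With probability at least $1/3$, therefore, at least $k/4$ of the $v_i$ are not hit, and the cost is at least $64^{-p}km/4$. ∎

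## B FractionalCoverage

*Proof of Theorem 6.* Algorithm 1 performs at most $3M|F|$ tests. Let $P(g)=\sum_{i=1}^gb(i)$ for integers $g\ge1$, and $P(g)=0$ otherwise. Then $P(H)\le H$.

The *potential* of term $e$ is $\omega_eP(g_e)$. Adding $f\in B_e$ lowers it by exactly the term's share of $\mathrm{bid}(f)$. After each of the $M$ epochs we raise every deficit by one. This raises the potential by
$$\omega_eb(g_e+1)\le\omega_e\min\{1,\ b(g_e)+1/H\}.\tag{3}$$

**Privacy.** Fix the outcomes of all tests, which determine all deficits. Adding a data point only increases bids, so no failed test becomes more likely. A successful test becomes more likely by a factor of at most $e^{\nu s}$, where $s$ is the new point's share of that bid.

These shares sum to the total decrease of the point's potential, which is at most $2^p(H+M)$. So the algorithm is $2^p(H+M)\nu$-add-DP.

**Accuracy.** A test with bid below $(1+1/H)\lambda$ succeeds with probability at most $\beta/(3M|F|)$. With probability at least $1-\beta$ no such test succeeds, and we assume this. Bids only decrease during an epoch, so at the end of an epoch every bid is at most $(1+2/H)\lambda$.

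Fix $A\subseteq F$ and let $\bar\omega=\sum_e\omega_e$. The terms that meet $A$ have total weight $G(A)$. At the end of an epoch they satisfy $\sum\omega_eb(g_e)\le\sum_{f\in A}\mathrm{bid}(f)$. By (3), raising the deficits increases the total potential by at most
$$\bar\omega-(1-1/H)G(A)+(1+2/H)\lambda|A|.$$
Each of the $M|z|$ successful tests lowers it by at least $(1+1/H)\lambda$.

Over the whole run, $P(g_e)$ changes by $P(H+M-Y(B_e))-P(H)$. This equals $M-Y(B_e)$ if $Y(B_e)\le M$, and is at least $-H$ otherwise. In both cases it is at least $M-(M+H)\min\{1,z(B_e)\}$. Summing with weights $\omega_e$ and dividing by $M=H^2$ gives
$$\bar\omega-(1+\tfrac1H)G(z)\le\bar\omega-(1-\tfrac1H)G(A)+(1+\tfrac2H)\lambda|A|-(1+\tfrac1H)\lambda|z|.$$
Hence $G(z)-\lambda|z|\ge(1-2/H)G(A)-(1+1/H)\lambda|A|$, and $2/H\le\xi$. ∎

## C $k$-means and $k$-median in Low Dimensions

Let $C^*$ be an optimal solution for $X$.

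### C.1 Coarse Solution and Centroid Set: Proof of Lemma 11

**The coarse solution.** We use greedy coverage at every radius, as in [JNN21, NCX21], with decreasing budgets. Let $T_0=\{0\}$ and $X^0=X$. For $j=1,\dots,L$, let $\mathcal N_j$ be the union of $\rho_j$-covers of $\mathcal B(v,9\rho_j)$ over $v\in T_{j-1}$. Starting with all of $X^{j-1}$ unmarked, repeat the following $2k$ times.

1. Give each $v\in\mathcal N_j$ a score, the number of unmarked points of $X^{j-1}$ in $\mathcal B(v,2\rho_j)$.
2. Sample $v$ with probability proportional to $\exp(2^{-j/2}\,\mathrm{score}(v))$. Add it to $T_j$, and mark the points of $X^{j-1}$ in $\mathcal B(v,4\rho_j)$.

Let $X^j$ be the set of marked points. Each lies within $4\rho_j$ of $T_j$.

Given the sampled centers, a new data point only increases the normalizing sums. It is counted in a sampled score at most once for each $j$. So this procedure is $(\sum_j2^{-j/2})$-add-DP.

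It is likely that, for all $j$, every sampled score is within $e_j=O(2^{j/2}(\ell+j))$ of the maximum. Let $o_j$ count the points of $X$ farther than $\rho_j$ from $C^*$. Split the other points of $X^{j-1}$ into $k$ *groups* by their nearest optimal center. The center of a nonempty group is within $9\rho_j$ of $T_{j-1}$, so the group lies in $\mathcal B(v,2\rho_j)$ for some $v\in\mathcal N_j$.

Let $m$ be the largest number of points left unmarked in any group. Every sampled score is then at least $m-e_j$. A step that counts a point of a group marks that whole group. So at least $k$ steps count only points outside the groups, and they count disjoint sets. Thus $k(m-e_j)\le o_j$, and
$$|X^{j-1}\setminus X^j|\le o_j+km\le2o_j+ke_j.$$

Move each $x$ to its nearest point of $T_j$, for the last $j$ with $x\in X^j$. Since $\sum_j\rho_j^po_j\le2\,\mathrm{OPT}$, the $p$-th powers of the distances moved sum to $O_p(\mathrm{OPT}+k\ell)$.

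Give each $v\in T_j$ the number $r_v=9\rho_j$ and, for $j\ge1$, a parent in $T_{j-1}$ within that distance. Then $\sum_v\sqrt{r_v}=O(k)$. Apply Lemma 16 with $1$ in place of $\theta$, and run a non-private $O_p(1)$-approximation [GT08] on the weights. This yields $S^0$ with $\mathrm{cost}_X(S^0)=O_p(\mathrm{OPT}+k\ell)$.

**The centroid set.** We use exponential covers [HM04, GKM20], but only at a number of radii that does not depend on $n$. Let $a_j$ be the number of points of level $j$. Release noisy versions $\tilde a_j$ of $a_j$ and $\tilde n_i$ of $|X_i|$, with scale $1$. Set
$$\Gamma=Kk\ell+\sum_j\tilde a_j\rho_j^p.$$
We have $\rho_{j(x)}\le\max\{2\,\mathrm{dist}(x,S^0),1/n\}$, so the claimed bounds on $\Gamma$ are likely. It is also likely that $\tilde n_i\le|X_i|+O_p(\ell)$ for all $i$.

Let $\zeta\le\theta/4$ be a small constant depending on $p$ and $\theta$. Let $J$ contain each $j$ such that
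$$\tilde a_j\rho_j^p\ge\zeta\Gamma/k^2,\qquad\text{or}\qquad\zeta\Gamma/k^2\le\tilde n_i\rho_j^p\le\Gamma/\zeta\ \text{ for some }i.$$
Always $|J|=O(k^2)$. Let $F$ consist of $S^0$ and of $\zeta^2\rho_j$-covers of $\mathcal B(s_i^0,\rho_j/\zeta)$ for all $i$ and all $j\in J$. Then $|F|=2^{O(\ell)}$.

Consider $c\in C^*$ with cluster $P$, and put $r=\mathrm{dist}(c,S^0)$. We move $c$ into $F$.

*Case 1: some $j\in J$ has $\zeta r\le\rho_j\le r/\zeta$.* Then $F$ has a point within $\zeta r$ of $c$. Moving there costs at most $\theta\,\mathrm{cost}_P(c)+\Lambda\zeta^p|P|r^p$. Each $x\in P$ has $r\le\|x-c\|+\mathrm{dist}(x,S^0)$, so the quantities $|P|r^p$ sum to $O_p(\Gamma)$ over all clusters.

*Case 2: $r\le1/n$.* Moving $c$ to its nearest point of $S^0$ costs at most $\theta\,\mathrm{cost}_P(c)+\Lambda|P|/n$.

*Case 3: neither holds.* Again move $c$ to its nearest point of $S^0$. Points farther than $r/\theta$ from $c$ lose a factor of at most $(1+\theta)^p$. The remaining points of $P$ cost at most $(2r/\theta)^p$ each, and we count them in two classes.

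* Those with $\mathrm{dist}(x,S^0)\ge r/4$ have $\rho_{j(x)}\in[r/4,4r/\theta]$. None of these $O_p(\log(2/\theta))$ levels is in $J$, so each has at most $4^p\zeta\Gamma/(k^2r^p)$ points.
* Suppose that $x\in P\cap X_i$ has $\mathrm{dist}(x,S^0)<r/4$. Then $\mathrm{dist}(x,C^*)=\|x-c\|\ge3r/4$, so $\mathrm{dist}(s_i^0,C^*)\ge r/2$. Summing the triangle inequality over $X_i$ gives $|X_i|r^p=O_p(\Gamma)$. Take $j$ with $r\le\rho_j<2r$. Then $\tilde n_i\rho_j^p=O_p(\Gamma)$, which is at most $\Gamma/\zeta$. Since $j\notin J$, it follows that $|X_i|r^p\le\zeta\Gamma/k^2$. Over all $i$, this class has at most $\zeta\Gamma/(kr^p)$ points.

For small enough $\zeta$, the two classes together cost at most $\theta\Gamma/k$. Summing all cases over $C^*$, with $\zeta$ small and $K$ large, the total loss is $O_p(\theta)\Gamma$. ∎

### C.2 Few Swaps or Cheap Deletions: Proof of Lemma 12

Let $C$ be the best solution in $F$ before $S$ was added, with clusters $P_c$. For $x\in X_i$ put $\sigma_x=\|x-s_i\|$ and $g_x=\sigma_x+\mathrm{dist}(x,C)$. Since $S^0\subseteq F$, (2) gives $\sum_x\sigma_x^p\le2\Gamma$. Hence $\sum_xg_x^p=O_p(\Gamma)$.

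Map each $c\in C$ to the index of a nearest $s_i$. Let $\eta=\theta/\Lambda\le1/2$. Call $i$ *matched* if it has exactly one preimage $c$, and $|P_c\triangle X_i|\le\eta|X_i|$. Let $q$ be the number of unmatched indices.

(a) Obtain $\bar C$ from $C$ by replacing $c$ with $s_i$ for every matched pair. Compare $c$ with $s_i$ on $X_i$ using (2), and on $P_c\triangle X_i$ using (1). This gives
$$\mathrm{cost}_{P_c}(s_i)-\mathrm{cost}_{P_c}(c)\le\frac{\theta\Gamma}k+\sum_{x\in P_c\triangle X_i}\big(\theta g_x^p+\Lambda\|s_i-c\|^p\big).$$
At least half of $X_i$ lies in $P_c$, and those points have $g_x\ge\|s_i-c\|$. Therefore
$$\Lambda\,|P_c\triangle X_i|\,\|s_i-c\|^p\le2\theta\sum_{x\in X_i}g_x^p.$$
A point lies in at most two of the symmetric differences. So the total loss is at most $\theta\Gamma+4\theta\sum_xg_x^p=O_p(\theta)\Gamma$.

(b) If $q=0$, take $S'=S$. This covers $k=1$. Otherwise let $\Delta_i=\min_{i'\ne i}\|s_i-s_{i'}\|$, and let $I$ be the set of unmatched indices with at most one preimage. As $|C|\le k$, there are at least as many indices with no preimage as with two or more. So $|I|\ge q/2$.

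Say that $x\in X_i\cap P_c$ *links* $i$ and $i'$ if $c$ maps to $i'\ne i$. In that case $\|s_i-s_{i'}\|\le2\|s_i-c\|\le2g_x$, so $\Delta_i$ and $\Delta_{i'}$ are both at most $2g_x$. Each $i\in I$ is linked by at least $\eta|X_i|$ points: all of $X_i$ if it has no preimage, and all of $P_c\triangle X_i$ if its preimage is $c$. Thus
$$\sum_{i\in I}|X_i|\Delta_i^p\le\frac{2^{p+1}}\eta\sum_xg_x^p=O(\Gamma).$$

Color the centers of $S$ red or blue at random. Delete $s_i$ if $i\in I$, $s_i$ is red, and a fixed nearest other center is blue. Some coloring deletes at least $|I|/4\ge q/8$ centers. Each deleted $s_i$ has a surviving center at distance $\Delta_i$, so the survivors $S'$ cost $O(\Gamma)$. ∎

### C.3 Solving the Linear Program: Proof of Lemma 13

**A surrogate cost.** At distances much larger than $\sigma_x$, the point $x\in X_i$ behaves like $s_i$. We make this part of its cost public.

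Let $R_x$ be the smallest $\rho_j$ that is at least $\min\{2,\sigma_x/\theta\}$. Then $W:=\sum_xR_x^p=O(\Gamma)$. For $1\le j\le L$, release a noisy count $\tilde N_{ij}$ of the points $x\in X_i$ with $R_x\le\rho_j$, with scale $2^{j/2}$. This is $O(1)$-add-DP. Define the public nondecreasing functions
$$\psi_i(r)=\sum_{j=1}^L\tilde N_{ij}\big(\min\{r,\rho_{j-1}\}^p-\rho_j^p\big)_+\qquad(0\le r\le2).$$
Let $\Phi=\mathrm{loc}+\sum_i\mathrm{glob}_i$, where
$$\mathrm{loc}(y)=\sum_x\int_0^{R_x}\big(1-y(\mathcal B(x,r))\big)_+d(r^p),\qquad\mathrm{glob}_i(y)=\int_0^2\big(1-y(\mathcal B(s_i,r))\big)_+d\psi_i(r).$$
The function $\Phi$ is nonnegative, convex and nonincreasing.

**Lemma 18.** It is likely that $|\Phi(y)-\mathrm{cost}_X(y)|\le O_p(\theta)\,\mathrm{cost}_X(y)+\theta\Gamma$ for all $y$.

*Proof.* The noise contributes at most $\sum_{i,j}2^{j/2}E_{ij}\rho_{j-1}^p$. This is likely $O_p(k)$, and so at most $\theta\Gamma$.

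Without noise, $\psi_i(r)=\sum_{x\in X_i}(r^p-R_x^p)_+$. For $x\in X_i$ write $a=D_x(t)$ and $b=D_{s_i}(t)$. Then $x$ contributes the integral over $t$ of $\min\{a,R_x\}^p+(b^p-R_x^p)_+$ to $\Phi$.

If $\max\{a,b\}\le R_x$, this integrand equals $a^p$. Otherwise $R_x<2$, so $|a-b|\le\sigma_x\le\theta R_x\le\theta\max\{a,b\}$. The integrand then differs from $a^p$ by at most $|a^p-b^p|=O_p(\theta)a^p$. ∎

**The Lagrangian problem.** Write $\mathcal L(y)=\Phi(y)+\lambda|y|$. In the next lemma the loss depends on $|S\setminus C|$ instead of $k$.

**Lemma 19.** Fix $\gamma\in(0,1)$. For every $\lambda>0$, an $O(\lambda^{-1}\log(2|F|/\beta))$-add-DP algorithm outputs $\lceil1/\gamma\rceil$ vectors. With probability at least $1-\beta$, one of them, $y_\lambda$, satisfies
$$\mathcal L(y_\lambda)\le\mathcal L(C)+7\gamma\big(W+\lambda|S\setminus C|\big)$$
for all nonempty $C\subseteq F$ with $|C|\le k$.

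*Proof.* We keep a set $Z$ of trusted centers, initially $S$, and run $\lceil1/\gamma\rceil$ rounds. In a round, define:

* $R_x^Z=\min\{R_x,\mathrm{dist}(x,Z)\}$, with $\mathrm{dist}(x,\emptyset)=\infty$, and $W_Z=\sum_x(R_x^Z)^p\le W$;
* $\lambda_i=(1-\gamma)\lambda$ if $s_i\in Z$, and $\lambda_i=\lambda$ otherwise;
* $B_{i,\tau}=\{f\in F:\psi_i(\|f-s_i\|)\le\tau\}$, which contains $s_i$ for all $\tau\ge0$.

Let $G=G_{\rm loc}+\sum_iG_i$, where
$$G_{\rm loc}(z)=\sum_x\int_0^{R_x^Z}\min\{1,z(\mathcal B(x,r))\}\,d(r^p),\qquad G_i(z)=\int_0^{\lambda_i}\min\{1,z(B_{i,\tau})\}\,d\tau.$$
Each integral involves at most $|F|+1$ distinct sets. The terms of a data point have total weight at most $2^p$, and the $G_i$ are public. So this is an instance of FractionalCoverage.

Run Theorem 6 with $\xi=\gamma^3$ and failure probability $\beta/\lceil1/\gamma\rceil$ to obtain $z$. Then set
$$u_i=\min\{1,z(B_{i,\lambda_i})\},\qquad y=z+\sum_i(1-u_i)\mathbf 1_{s_i},\qquad Z'=\{s_i\in Z:u_i\le\gamma\}.$$
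Thus $u_i$ is the fraction of $s_i$ that we close. Output $y$ and continue with $Z'$ in place of $Z$. Privacy follows by composition. For accuracy, assume that all calls succeed.

*Upper bound on $\mathcal L(y)$.* We have $y(B_{i,\tau})\ge z(B_{i,\tau})+1-u_i$, which is at least $1$ for $\tau\ge\lambda_i$. Also, $y(B_{i,\tau})\ge t$ implies $\psi_i(D_{s_i}(t))\le\tau$. Hence
$$\mathrm{glob}_i(y)=\int_0^1\psi_i(D_{s_i}(t))\,dt\le\int_0^{\lambda_i}\big(u_i-z(B_{i,\tau})\big)_+d\tau=\lambda_iu_i-G_i(z).$$

In $\mathrm{loc}(y)$, the integrand of $x$ is at most $(1-z(\mathcal B(x,r)))_+$ below $R_x^Z$. It is at most $1$ between $R_x^Z$ and $R_x^{Z'}$, and at most $\gamma$ beyond that. So $\mathrm{loc}(y)\le W_{Z'}-G_{\rm loc}(z)+\gamma W$.

Finally, $|y|=|z|+k-\sum_iu_i$ and $\sum_i(\lambda-\lambda_i)u_i\ge\gamma^2\lambda|Z\setminus Z'|$. Together these give
$$\mathcal L(y)\le W_Z+\lambda k-\big(G(z)-\lambda|z|\big)+\gamma W+\Xi,\tag{4}$$
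where $\Xi=W_{Z'}-W_Z-\gamma^2\lambda|Z\setminus Z'|$.

*Lower bound on the gain.* Fix $C$ and let $m=|S\setminus C|$, so that $|C\setminus S|\le m$. Let $A\subseteq C$ consist of $C\setminus Z$ together with a nearest point of $C$ to each $s_i\notin C$. Then
$$|A\cap Z|\le m,\qquad|A|=|A\cap S|+|C\setminus S|\le2m+|S\setminus Z|.$$
Since $A\cup Z\supseteq C$, we have $G_{\rm loc}(A)=W_Z-\mathrm{loc}(A\cup Z)\ge W_Z-\mathrm{loc}(C)$. If $s_i\in A$ then $G_i(A)=\lambda_i$. If $s_i\notin C$ then $G_i(A)\ge\lambda_i-\mathrm{glob}_i(C)$. These two cases are disjoint, and together they include at most $2m$ trusted centers. Therefore
$$G(A)\ge G_0:=W_Z-\Phi(C)+\lambda(|A\cap S|+m)-2\gamma\lambda m.$$
Using $|C|=k-m+|C\setminus S|$, we get
$$G_0-\lambda|A|=W_Z+\lambda k-\mathcal L(C)-2\gamma\lambda m,\qquad G_0+\lambda|A|\le W+5\lambda m+2\lambda|S\setminus Z|.$$
Theorem 6 gives $G(z)-\lambda|z|\ge(G_0-\lambda|A|)-\gamma^3(G_0+\lambda|A|)$. Substituting into (4),
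$$\mathcal L(y)\le\mathcal L(C)+7\gamma\lambda m+2\gamma W+2\gamma^3\lambda|S\setminus Z|+\Xi.\tag{5}$$

*Choosing the round.* The differences $W_{Z'}-W_Z$ are nonnegative and sum to at most $W$ over all rounds. So some round has $\Xi\le\gamma W$. Take the first such round, a choice that does not depend on $C$.

Every earlier round has $\Xi\ge0$. Summing over those rounds shows that $\gamma^2\lambda|S\setminus Z|\le W$ in the chosen round. Now (5) gives the lemma. ∎

**Meeting the budget.** By Lemmas 12 and 18 there is a constant $K_1=K_1(p,\theta)\ge1$ with $\Phi(S')+W\le K_1\Gamma$. Put
$$\gamma=\frac\theta{500K_1},\qquad Q=\frac{64K_1(k_0+1)}\theta,\qquad k'=k-k_0.$$
Run Lemma 19 for every price $\lambda=(1+\theta)^j\theta\Gamma/k\le\Gamma$ with $j\ge0$. There are $O(\log2k)$ prices, and we choose $\beta$ so that all runs likely succeed. The run at price $\lambda$ is $O(\ell/\lambda)$-add-DP. These parameters form a geometric series with sum $O(k\ell/\Gamma)$, and this is always $O(1)$.

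The list $\mathcal Y$ contains every output of mass at most $k'$, raised arbitrarily to mass $k'$. For every pair of outputs with masses on opposite sides of $k'$, it also contains their convex combination of mass $k'$. So $|\mathcal Y|=O(\log^22k)$.

Suppose that $q>Q$. Lemma 19 with $C=S'$ gives $\lambda|y_\lambda|\le K_1\Gamma+\lambda(k-q/16)$. Some price lies in $[32K_1\Gamma/q,\,64K_1\Gamma/q]$, and at that price $|y_\lambda|\le k-q/32\le k'$.

Let $\lambda$ be the smallest price with $|y_\lambda|\le k'$. Then $\lambda\le64K_1\Gamma/q$, so $\lambda k_0\le\theta\Gamma$ and $7\gamma(W+\lambda q)\le\theta\Gamma$. For every price $\mu\le\lambda$, Lemma 19 with $C=\bar C$ now gives
$$\Phi(y_\mu)+\mu(|y_\mu|-k')\le V:=\Phi(\bar C)+2\theta\Gamma.\tag{6}$$

If $\lambda=\theta\Gamma/k$, then (6) gives $\Phi(y_\lambda)\le V+\theta\Gamma$.

Otherwise let $\mu=\lambda/(1+\theta)$, so that $|y_\mu|>k'$. Multiplying (6) by $1+\theta$ shows that $y_\mu$ satisfies $\Phi(y)+\lambda(|y|-k')\le(1+\theta)V$. By (6), so does $y_\lambda$. By convexity, their combination of mass $k'$ has $\Phi(y)\le(1+\theta)V$.

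In both cases, Lemmas 12(a) and 18 show that some $y\in\mathcal Y$ has $\mathrm{cost}_X(y)\le\mathrm{OPT}+O_p(\theta)\Gamma$. ∎

### C.4 Rounding: Proof of Lemma 14

Choose a constant $\zeta>0$ with $\Lambda\zeta^p\le\theta$. Let $U_{ij}$ be a $\zeta\rho_j$-cover of $\mathcal B(s_i^0,\rho_j)$, and let $U$ be the union over all $i$ and $0\le j\le L$. For $x\in X_i$, let $\hat x$ be its nearest point of $U_{i,j(x)}$. By Lemma 11,
$$\Lambda\sum_x\|x-\hat x\|^p\le\theta\Gamma.\tag{7}$$

For $u\in U$ put $h_u=\mathrm{cost}_u(y)+1/n$ and $\phi_u(C)=\mathrm{dist}(u,C)^p/h_u\in[0,2^pn]$. Let $N=2^p|U|/\theta$.

Given a distribution $\pi$ on $U$, form the instance with $\lceil N\pi_u/h_u\rceil$ copies of each $u$. On this instance $y$ costs at most $N+2^p|U|=(1+\theta)N$. Run the algorithm of Definition 1 with budget $k-k_0$. With probability at least $1/2$ it returns a set $C$ of at most $k$ centers such that
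$$\sum_u\pi_u\phi_u(C)\le(w+\theta)(1+\theta).$$
Both conditions can be checked, so repetition makes the failure probability exponentially small.

Use this procedure as the oracle in the multiplicative weights method [AHK12], with one expert for each $u\in U$. For payoffs in $[0,2^pn]$, the average regret is at most $\theta$ after $T=O(n^2\log2|U|)$ rounds. We obtain $C_1,\dots,C_T$ with
$$\frac1T\sum_t\mathrm{dist}(u,C_t)^p\le(1+4\theta)\,w\,h_u\qquad\text{for every }u\in U.$$
The data were not used. Sum this over $u=\hat x$ for $x\in X$, and apply (1) and (7) to both sides. The terms $1/n$ sum to at most $1\le\theta\Gamma$. ∎

## D Subsampling and Dimension Reduction

We prove Lemma 10. Let $\theta$ be small in terms of $p$ and $\alpha$, and use the assumed algorithm with ratio $(1+\theta)w$.

### D.1 From Add-DP to DP

Run the algorithm on a subsample $X'$ of rate $\varsigma=\Theta(\epsilon)$, as in Lemma 3. By Chebyshev's inequality, it is likely that $\mathrm{OPT}_{X'}\le(1+\theta)\varsigma\,\mathrm{OPT}_X+O(1)$. We claim that it is also likely that
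$$\varsigma\,\mathrm{cost}_X(C)\le(1+O_p(\theta))\,\mathrm{cost}_{X'}(C)+O(kd)\qquad\text{for all solutions }C.\tag{8}$$

Let $N_X(C,r)$ count the points of $X$ farther than $r$ from $C$, and let $r_j=2(1+\theta)^{-j}$. For $j\ge1$, let $C_j$ be $C$ rounded to a fixed $\theta r_j$-cover of $\mathcal B$. There are $e^{O(kdj)}$ possibilities for $C_j$.

By a Chernoff bound, a fixed set of $N$ points keeps fewer than $(1-\theta)\varsigma N-s/\theta$ of them with probability at most $e^{-s}$. Apply this to the points farther than $(1-\theta)r_j$ from $C_j$, and take a union bound over all $j$ and $C_j$. It is then likely that, for all $C$ and $j\ge1$,
$$(1-\theta)\varsigma N_X(C,r_j)\le N_{X'}(C,(1-2\theta)r_j)+O(kdj).$$
For $r\in[r_j,r_{j-1})$ it follows that
$$(1-\theta)\varsigma N_X(C,r)\le N_{X'}\big(C,\tfrac{1-2\theta}{1+\theta}r\big)+O(kdj).$$
Integrating against $d(r^p)$ proves (8), since $\sum_jj\,r_{j-1}^p=O(1)$.

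We now have an $\epsilon$-DP algorithm with ratio $(1+O_p(\theta))w$ and error $O(t(k,d)/\epsilon)$.

### D.2 From Low to High Dimension

We follow [GKM20], but treat long projections differently in order to avoid a factor of $\mathrm{polylog}\,n$. The cost of a partition is the sum of the optimal one-center costs of its parts.

**Theorem 20** ([MMR19]). Let $\Pi$ be a $d'\times d$ matrix of independent $N(0,1/d')$ entries, where $d'$ is at least a suitable constant $c(p,\theta)$ times $\log2k$. For every finite $X$, it is likely that $\Pi$ preserves the cost of every partition of $X$ into at most $k$ parts within a factor $1+\theta$.

Let $R\ge4$ be a constant, and call $x$ *far* if $\|\Pi x\|>R$. The algorithm has three steps.

1. Run the algorithm of Section D.1, with budget $\epsilon/2$, on the points $\Pi x/R$ for which $x$ is not far. Multiply the resulting centers by $R$.
2. Partition all of $X$ according to the center nearest to $\Pi x$.
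3. With budget $\epsilon/2$ (and $\delta$, if allowed), privately compute one center in $\mathbb R^d$ for each part.

Each point lies in one part, so the algorithm is private by composition.

Let $c(x)$ be the optimal center nearest to $x$. It is likely that all $k$ optimal centers have projections of norm at most $2$. A far point then has $\|\Pi x\|\le2\|\Pi(x-c(x))\|$, so
$$\sum_{x\text{ far}}\|\Pi x\|^p\le\frac1R\sum_{x\in X}\big(2\|\Pi(x-c(x))\|\big)^{p+1}.$$
As $\|x-c(x)\|\le2$, the right side has expectation $O_p(\mathrm{OPT})/R$. A far point costs at most $(2\|\Pi x\|)^p$ in Step 2. For a large enough constant $R$, the far points therefore likely cost at most $\theta\,\mathrm{OPT}$ in total.

Apply Theorem 20 to an optimal partition and to ours. In $\mathbb R^d$, our partition costs at most $(1+O_p(\theta))w\,\mathrm{OPT}+O(t(k,d')/\epsilon)$.

For each part, Step 3 minimizes a sum of convex $O_p(1)$-Lipschitz losses over $\mathcal B$. Under pure DP, this can be done in polynomial time with expected excess cost $O(d/\epsilon)$ [BST14].

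Under approximate DP, run $n^2$ steps of projected subgradient descent. In each step, add Gaussian noise of variance $s^2=O(n^2\log(1/\delta)/\epsilon^2)$ to every coordinate of the subgradient. This is $(\epsilon/2,\delta)$-DP by composition of Gaussian mechanisms [BS16]. By the standard convergence bound, the average iterate has expected excess cost
$$O\big(\sqrt{n^2+ds^2}/n\big)=O\big(\sqrt{d\log(1/\delta)}/\epsilon\big).$$
Summing over the $k$ parts and applying Markov's inequality proves Lemma 10. ∎

## E Proof of Theorem 15

By Lemma 10 it suffices to give $O(1)$-add-DP algorithms in low dimensions. Both start with Lemma 11.

(a) Use the covers $U_{ij}$ and the points $\hat x$ of Section C.4. Form a tree whose root is the origin, with $r=8$. Its children are the $s_i^0$, with $r=4$. The children of $s_i^0$ are the points of the sets $U_{ij}$, with $r=\rho_j$. Then $\sum_v\sqrt{r_v}=2^{O(\ell)}$.

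Apply Lemma 16. By (1) and (7), the costs of any solution on $\omega$ and on $X$ agree up to a factor $1+O_p(\theta)$ and an additive term $O_p(\theta)\Gamma+2^{O(\ell)}$. Running the non-private algorithm on $\omega$ gives ratio $(1+O_p(\theta))w$ and error $2^{O(\ell)}$. In dimension $d'$ this error is $O(k^{O(1)})$.

(b) Run the Exponential Mechanism with the uniform prior on $F^k$. This takes time $2^{O(k\ell)}\mathrm{poly}(n)$. The output likely costs at most $\mathrm{OPT}+O_p(\theta)\Gamma+O(k\ell)$, and $\ell=O(\log2k)$ in dimension $d'$. ∎
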